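# CAPACITY LIMITS OF MEMORIZATION IN KOLMOGOROV–ARNOLD NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent scaling laws for Kolmogorov–Arnold Networks (KANs) with grid size $G$ and spline degree $p$ predict that every corrupted label is eventually fitted, with a population footprint of order $1/G$ and a fitting time proportional to $p^2$. These laws treat each corruption in isolation. We ask how many labels a KAN can memorize before competition for spline atoms invalidates them. We answer this for the frozen tangent kernel of a randomly initialized KAN of any fixed depth and widths, with $d\ge2$ inputs and $m$ units in the first hidden layer. The capacity is $\gamma\,mdG$ for an explicit constant $\gamma<1$. When $m=1$, this constant is the load threshold of cuckoo hashing with overlapping windows. The $1/G$ footprint holds at every load below capacity, but its coefficient diverges at capacity, strictly before the samples exhaust the tangent space. The degree law fails at every positive load: the fitting time is exponential in $p$, and we determine the exponent exactly.

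## 1 INTRODUCTION

A KAN (Liu et al., 2025) fits a corrupted label by moving the few spline coefficients that the corrupted sample activates. Anonymous (2027) factors the resulting damage as $M_c=\alpha_c^2V_c$, with corruption fit $\alpha_c$ and population footprint $V_c$. For a two-layer KAN dominated by its first layer, that work obtains a fitting rate $\Theta(Gp^{-2})$ and a footprint $\Theta(\sqrt p/G)$.

The derivation takes the training Gramian to be invertible and nearly diagonal. Once the sample size $N$ is proportional to $G$, however, a constant fraction of the samples share atoms with other samples. Fitting one label then disturbs its neighbors along one input axis, and repairing those disturbs their neighbors along another.

*How many labels can a KAN memorize, and which of the two laws survives up to that point?* We show that the answer is governed by an allocation problem. To leading order, gradient flow fits as many labels as can each be assigned an active coefficient of their own.

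**Our contributions.**

- **An exact capacity.** We locate the sharp threshold $\gamma$ for fitting every label, and compute the limiting mean corruption fit on both sides of it (Theorem 3).
- **The range of the grid law.** The footprint has order $1/G$ at every load $\lambda<\gamma$. For a fixed positive fraction of labels, its coefficient is at least of order $1/(\gamma-\lambda)$ (Theorem 4).
- **An exponential degree law.** Reaching mean fit $\alpha$ takes normalized time $\big(\frac{\pi\lambda\alpha/2}{\sin(\pi\lambda\alpha/2)}\big)^{2p+o(p)}$ (Theorem 5).

## 2 RELATED WORK

**Existing KAN kernel theory covers isolated samples, population losses, and wide networks.** Anonymous (2027) is the closest work and supplies our definitions. Wang et al. (2025) show that the population Hessian of one KAN layer is well conditioned outside a few directions. Gao & Tan (2024) prove convergence of sufficiently wide two-layer KANs when the limiting Gramian is positive definite. Tavory & Feder (2026) characterize the Fisher rank of a spline edge. We keep the widths fixed and determine when the empirical Gramian of the whole network becomes singular.

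**Double-descent theory links noise sensitivity to loss of rank.** Holzmüller (2021) proves a universal peak at the feature dimension for designs that almost surely have full rank. Spline designs violate this hypothesis. Huang et al. (2026) relate risk peaks to maximum matchings in the zero pattern of a design. In a KAN, the pattern is random and has boundedly many entries per row, and the entries are tied together by spline identities and shared hidden layers. Our main task is to show that these dependencies cost neither rank nor conditioning at leading order.

**Hashing theory provides the combinatorial threshold.** Dietzfelbinger et al. (2010) connect cuckoo hashing to random linear systems, and Coja-Oghlan et al. (2019) compute ranks of sparse random matrices with given degrees. Walzer (2018), using Leconte et al. (2013), determines the thresholds for hashing with overlapping windows. For $m=1$, our Lemma 10 restates his matching result in closed form, and we claim no new hashing threshold. Our results concern the kernel, the footprint and the fitting time, none of which follows from the existence of a matching.

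**Several proof ideas are borrowed.** We control small eigenvalues through a determinant, as in Lück (1994). Lemma 10 uses the adaptive interpolation of Barbier & Macris (2019), together with a queue like the one Dietzfelbinger & Walzer (2019) use for banded systems. Excluding small obstructions to get an exact threshold is standard in hashing (Walzer, 2018).

## 3 PRELIMINARIES AND CAPACITY SETUP

**B-spline KANs.** Let $B$ be the cardinal B-spline of degree $p\ge1$, supported on $[0,p+1]$, and let $\psi_b(z)=B(Gz-b)$. On the *cell* $n\le Gz<n+1$, the *active* atoms are those with $n-p\le b\le n$. Fix a depth $L\ge2$ and widths $n_0=d\ge2$, $n_1=m,\dots,n_L=1$. The network is

$$h^{(\ell)}_k=\sum_{j,b}w^{(\ell)}_{kjb}\,\psi_b\big(h^{(\ell-1)}_j\big),\qquad h^{(0)}=x\in[0,1]^d,\qquad f=h^{(L)}_1 .$$

First-layer edges use the atoms $-p\le b<G$. Later edges use the atoms covering a fixed interval around $0$.

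**Initialization and data.** We take $w^{(\ell)}_{kjb}=\xi^{(\ell)}_{kjb}/\sqrt{n_{\ell-1}(G+p)}$. The $\xi$'s are i.i.d. from a fixed law with bounded support and bounded density, such as a centered uniform law. This is the scaling that Anonymous (2027, Lemma 8) uses for the second layer, applied to every layer. The inputs $x^{(1)},\dots,x^{(N)}$ and the test input $x$ are i.i.d. uniform on $[0,1]^d$, independently of the weights.

**Tangent features.** Define

$$W^{(\ell)}_{kj}(x)=\sum_b\xi^{(\ell)}_{kjb}B'\big(Gh_j^{(\ell-1)}(x)-b\big),\qquad g(x)^\top=W^{(L)}\cdots W^{(2)},\qquad \kappa=\prod_{\ell=2}^L\frac{G^2}{n_{\ell-1}(G+p)},$$

with right derivatives at knots. By the chain rule, the gradient with respect to all weights is $\sqrt\kappa\,\varphi(x)$, where

$$\varphi(x)=(a(x),r(x)),\qquad a_{jib}(x)=g_j(x)\,\psi_b(x_i).$$

The vector $r$ collects the later layers and satisfies $\|r(x)\|^2\le C/G$. Hidden values are $O(G^{-1/2})$, so $r$ is supported on a fixed set of $O(\sqrt G)$ coordinates. We discard its other coordinates.

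Let $J=[A\ \ R]$ have rows $\varphi(x^{(c)})$. The normalized Gramian is

$$K=JJ^\top=AA^\top+RR^\top,\qquad \operatorname{rank}R=O(\sqrt G).\tag{1}$$

**Memorization.** We use frozen-kernel MSE gradient flow, with normalized time $\tau=\kappa t/N$. The response to a unit corruption of label $c$ is

$$\Delta_c(x,\tau)=\big\langle\varphi(x),\,J^\top K^\dagger(I-e^{-\tau K})e_c\big\rangle .$$

Following Anonymous (2027), set $\alpha_c=\Delta_c(x^{(c)},\tau)$, $M_c=\mathbb E_x\Delta_c(x,\tau)^2$ and $V_c=M_c/\alpha_c^2$.

**Conventions.** Constants $C$ may depend on the widths, the coefficient law and $p$, but not on $G$ or on the load $\lambda$ defined below. Asymptotic notation refers to $G\to\infty$ with all other parameters fixed.

## 4 HOW SAMPLE LOAD CONTROLS MEMORIZATION: CAPACITY LAWS

The tangent features span a space of dimension $mdG+O_P(\sqrt G)$ (Lemma 7). We measure the sample size against this dimension. The supporting lemmas are in Appendix A, and the theorems are proved in Appendix B.

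**Definition 1 (Load and mean fit).** *The load is $\lambda>0$ if $N/(mdG)\to\lambda$. The mean corruption fit is $\bar\alpha(\tau)=N^{-1}\sum_c\alpha_c(\tau)=N^{-1}\operatorname{tr}(I-e^{-\tau K})$.*

**Definition 2 (Axis throughput).** *For $y>0$, let $Y_n$ be i.i.d. Poisson$(y)$, and let $Q_n$ be the stationary Markov chain on $\{0,\dots,mp\}$ given by*

$$Q_{n+1}=\min\{(Q_n+Y_n-m)_+,\ mp\}.$$

*The throughput is $T(y)=\mathbb E\min\{Q_n+Y_n,m\}$, with $T(0)=0$.*

If $y$ samples per cell compete for the coefficients of a single input axis, then $T(y)$ per cell can be given one each.

### 4.1 Corruption Fitting: Complete Below a Hashing Threshold, Partial Above

One spline cannot interpolate at any positive load, because some cell receives more than $p+1$ samples. With several axes, a sample that is crowded on one axis can use another. The next result measures the gain. Put

$$\gamma=\frac1{md}\ \inf_{y>0}\ y^d\left(\frac{d-1}{d\,(y-T(y))}\right)^{d-1}.\tag{2}$$

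**Theorem 3 (Capacity law).** *We have $0<\gamma<1$, and the following hold at load $\lambda$.*

*(a) If $\lambda<\gamma$, then with high probability $K$ is invertible, so $\alpha_c(\infty)=1$ for all $c$.*

*(b) If $\lambda>\gamma$, then with high probability at least $G/C$ samples have $\alpha_c(\infty)<1$.*

*(c) In probability,*

$$\bar\alpha(\infty)\to\alpha^*(\lambda)=\min_{0\le q\le1}\left\{\frac{T(md\lambda q)}{m\lambda}+1-dq+(d-1)q^{d/(d-1)}\right\},$$

*and $\alpha^*(\lambda)<1$ exactly when $\lambda>\gamma$.*

*(d) For $\tau\ge2$, $\ \limsup_G\mathbb E[\bar\alpha(\infty)-\bar\alpha(\tau)]\le C/\log\tau$.*

The threshold does not depend on the depth, the later widths, or the coefficient law. Since $C$ in (b) is independent of $\lambda$, the fraction of labels that cannot be fully fitted jumps at $\gamma$. By (d), the limiting fit is approached in a normalized time that does not grow with $G$.

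For $m=p=1$ the chain has two states, and $T(y)=1-e^{-y}/(e^y-y)$. Evaluating (2) gives $\gamma\approx0.96499$ for $d=2$ and $\gamma\approx0.99690$ for $d=3$. These agree with the thresholds of Walzer (2018, Table 1) for hashing with $d$ windows of length $p+1=2$.

### 4.2 Population Footprint: Localized Below Capacity, Divergent at Capacity

Invertibility alone does not bound the damage, because a chain of repairs could amplify the original corruption. The next result bounds this amplification from both sides.

**Theorem 4 (Footprint law).** *Let $\lambda<\gamma$ and fix a sample index $c$. Then:*

*(a) $\mathbb P\big(G\,V_c(\infty)\ge1/C\big)\to1$.*

*(b) For every $z\ge2$,*
$$\limsup_{G\to\infty}\ \mathbb P\Big(G\sup_{\tau\le\infty}M_c(\tau)\ge z\Big)\le\frac{C}{(\gamma-\lambda)\log z}.$$

*(c) The footprint coefficient diverges at capacity:*
$$\liminf_{G\to\infty}\ \mathbb P\Big(G\,V_c(\infty)\ge\frac1{C(\gamma-\lambda)}\Big)\ge\frac1C .$$

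By (a) and (b), $V_c(\infty)$ has order $1/G$ in probability at every load below capacity, although $K$ is far from diagonal. Under independent, centered, unit-variance label noise, the added population error is $\sum_cM_c$. By (c), its expectation at convergence is at least of order $\lambda/(\gamma-\lambda)$. It therefore diverges while a fraction $1-\gamma$ of the tangent space is still unconstrained by the data.

### 4.3 Polynomial or Exponential? The Time Cost of Spline Degree

For an isolated sample and $L=2$, the rate of Anonymous (2027) corresponds to $\tau=\Theta(p^2)$. At positive load, the network must also separate neighboring samples. This needs oscillating coefficient patterns, which high-degree atoms damp exponentially.

**Theorem 5 (Degree law).** *Fix $\lambda>0$ and $u\in(0,1)$, and let*

$$\tau_p(u)=\left(\frac{\pi u/2}{\sin(\pi u/2)}\right)^{2p}.$$

*Then*

$$\lim_{p\to\infty}\ \limsup_{G\to\infty}\ \Big|\mathbb E\,\bar\alpha(\tau_p(u))-\min\{1,u/\lambda\}\Big|=0 .$$

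Since $\bar\alpha$ increases with time, an expected mean fit $\alpha<\min\{1,1/\lambda\}$ is first reached at time $\tau_p(\lambda\alpha)e^{o(p)}$. For example, this time is $(\pi^2/8)^{p+o(p)}$ when $\lambda\alpha=1/2$. The exponent depends on the architecture only through the load.

## 5 CONCLUSION

The two memorization laws have different ranges of validity. The $1/G$ footprint holds up to an explicit capacity, where its coefficient diverges. The polynomial degree law is replaced by an exponential one at every positive load.

Our results concern the frozen kernel and uniform inputs. Later layers add no capacity because this initialization confines the hidden values to $O(\sqrt G)$ cells, so rescaling the hidden grids could change the threshold. We have not determined the exact rate of divergence in Theorem 4, or how the footprint depends on $p$ at positive load.

## A KERNEL LEMMAS

We use the standard identities

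$$\sum_bB(z-b)=1,\qquad\sum_bb\,B(z-b)=z-\tfrac{p+1}2,\qquad\sum_b|B'(z-b)|\le2.\tag{3}$$

On each cell, the active atoms form a basis of the polynomials of degree at most $p$. Consequently

$$\frac{\|v\|^2}{CG}\le\int_0^1\Big(\sum_bv_b\psi_b\Big)^2\le\frac{\|v\|^2}G.\tag{4}$$

Write $\psi(z)=(\psi_b(z))_b$ and $\Phi(x)=(\psi(x_i))_{i\le d}$, so that $a=g\otimes\Phi$. Two inputs are *close on axis $i$* if their $i$th coordinates share an active atom. Given one input, this has probability at most $(2p+1)/G$.

**Lemma 6 (Hidden sensitivities).** *There is a constant $C_0$, independent of $p$ and $G$, such that:*

*(i) $\|g(x)\|\le C_0$. Conditionally on $x$ and the first layer, for all $z\in\mathbb C^m$ and $j\le m$,*
$$\mathbb E\log|g(x)^\top z|\ge\log|z_j|-C_0\log(p+1).$$

*(ii) Let $\hat g_c$ be $g(x^{(c)})$ computed with the common first layer and a separate, independent copy of layers $2,\dots,L$ for each $c$. Fix $k$ inputs, no two of which are close on every axis. Then the laws of $(g(x^{(c)}))_{c\le k}$ and $(\hat g_c)_{c\le k}$ differ by $O_k(G^{-1/2})$ in total variation.*

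*Proof.* **Anti-concentration.** The norm bound follows from (3). On cell $n$, differentiating (3) gives $\sum_b(b-n)B'(z-b)=1$. Hence some active atom has $|B'(z-b)|\ge(p+1)^{-2}$. Given the earlier layers, the entries of $W^{(\ell)}$ are therefore independent, with densities at most $(p+1)^2$ times the density bound of $\xi$.

A real variable $X$ with density at most $D$ satisfies $\mathbb E\log|Xv+v'|\ge\log|v|-\log(2eD)$ for all complex $v,v'$. Indeed, after dividing by $v$ and taking real parts, the worst case is a centered uniform law. Apply this successively to the first coordinates of $W^{(2)}z$, $W^{(3)}W^{(2)}z$, and so on. This proves (i).

**Decoupling.** Suppose two inputs have disjoint active atoms at some node of layer $\ell-1$. At any node of layer $\ell$, the difference of their values of $Gh^{(\ell)}$ then contains an independent $\xi$ with coefficient at least $\sqrt G/C$. Except with probability $O(G^{-1/2})$, they therefore have disjoint active atoms at every node of layer $\ell$. When this holds for all pairs, the inputs read disjoint sets of coefficients in layer $\ell+1$, which has the same law as reading independent copies. Induction from $\ell=1$ proves (ii). □

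**Lemma 7 (Population spectrum).** *The matrix $\Sigma=\mathbb E_x[\varphi\varphi^\top]$ satisfies $\Sigma\preceq(C/G)I$. The expected number of its eigenvalues below $1/(CG)$ is $O(\sqrt G)$.*

*Proof.* The upper bound follows from (4), $\|g\|\le C_0$ and $\|r\|^2\le C/G$.

**Averaged block.** Let $\Sigma_1=\mathbb E_x[aa^\top]$, and let $\bar\Sigma$ be its expectation given the first layer. Lemma 6(i) and Jensen's inequality give $\bar\Sigma\succeq C^{-1}I_m\otimes\mathbb E_x[\Phi\Phi^\top]$. Mean-zero functions of different coordinates are orthogonal. By (4), $\bar\Sigma$ is therefore at least $1/(CG)$ on a subspace of codimension $md$.

**Fluctuation.** For independent inputs $x,x'$,

$$\mathbb E\|\Sigma_1-\bar\Sigma\|_F^2=\mathbb E_{x,x'}\Big[\langle\Phi(x),\Phi(x')\rangle^2\big(\mathbb E\langle g(x),g(x')\rangle^2-\mathbb E\langle\hat g,\hat g'\rangle^2\big)\Big].$$

The inputs are close on some axis with probability $O(G^{-1})$, and on every axis with probability $O(G^{-2})$. By Lemma 6(ii), the right side is $O(G^{-3/2})$. So for any fixed $\epsilon>0$, the expected number of eigenvalues of $\Sigma_1-\bar\Sigma$ exceeding $\epsilon/G$ in modulus is $O(\sqrt G)$. Weyl's inequalities give the claim for $\Sigma_1$, and interlacing gives it for $\Sigma$. □

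The next lemma compares the kernel with any scheme that sends each label to a single edge.

**Lemma 8 (Routing inequality).** *Let $\mathcal I_{ji}$, for $j\le m$ and $i\le d$, be disjoint sets of samples that depend only on the inputs. Let $\Psi_{ji}$ have rows $\psi(x_i^{(c)})$, $c\in\mathcal I_{ji}$. For fixed $\tau>0$,*

$$\mathbb E\log\det(I+\tau AA^\top)\ge\sum_{j,i}\mathbb E\log\det\big(I+\tau(p+1)^{-2C_0}\Psi_{ji}\Psi_{ji}^\top\big)-o(G).$$

*Proof.* **Adding phases.** Let $\theta_{ci}$ be independent uniform angles, and let $\hat A$ have entries $\hat g_{cj}e^{\mathrm i\theta_{ci}}\psi_b(x_i^{(c)})$. We first show that

$$\mathbb E\log\det(I+\tau AA^\top)=\mathbb E\log\det(I+\tau\hat A\hat A^*)+o(G).\tag{5}$$

Expand the trace of the $k$th power of either Gramian over closed walks $c_1,\dots,c_k,c_{k+1}=c_1$, with an axis $i_s$ attached to each step. A term is at most $C^k$ in modulus. It vanishes unless $c_s$ and $c_{s+1}$ are close on axis $i_s$ for every $s$. Group the walks by their axes and by the equalities among the $c_s$. There are at most $(dk)^k$ such patterns.

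Consider a pattern with $v$ distinct samples. Let $U_i$ be the span of the vectors $e_{c_s}-e_{c_{s+1}}$ with $i_s=i$. Then $\dim U_i$ is the number of edges in a spanning forest of the steps on axis $i$. The closeness constraints thus have probability at most $(C/G)^{\sum_i\dim U_i}$. The walk is connected, so $\sum_i\dim U_i\ge\dim\sum_iU_i=v-1$. Patterns with strict inequality contribute $O_k(1)$ in expectation.

In the remaining patterns the sum of the $U_i$ is direct, which has two consequences.

- The vectors $f_i=\sum_{s:\,i_s=i}(e_{c_s}-e_{c_{s+1}})\in U_i$ sum to zero, so each is zero. The total phase $\sum_i\langle\theta_{\cdot i},f_i\rangle$ therefore vanishes.
- For $c\ne c'$, the vector $e_c-e_{c'}$ lies in at most one $U_i$. Since $d\ge2$, requiring $c,c'$ to be close on every axis costs a further factor $C/G$. Outside these events, Lemma 6(ii) applies.

The two expected traces thus differ by $O_k(\sqrt G)$. After division by $N$, both have limit superior at most $(C_\lambda k)^k$. By Carleman's criterion, the two expected spectral measures have the same limit along any subsequence on which they converge. Their first moments are bounded, so $\log(1+\tau\sigma)$ is uniformly integrable. This proves (5).

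**Replacing a row.** Suppose a random row $v$ is independent of the other rows. Suppose also that a fixed vector $v'$ satisfies

$$\mathbb E\log|\ell(v)|\ge\log|\ell(v')|\quad\text{for every complex linear functional }\ell.\tag{6}$$

Then replacing $v$ by $v'$ does not increase the expected log-determinant. To see this, condition on the other rows. The log-determinant is then a constant plus $\log(1+\|v\|_*^2)$ for some Hilbert norm $\|\cdot\|_*$. Choose $\ell$ with $|\ell|\le\|\cdot\|_*$ and $|\ell(v')|=\|v'\|_*$. Now apply Jensen's inequality to the convex increasing function $s\mapsto\log(1+e^{2s})$.

**Selecting one edge.** Given the inputs and the first layer, the rows of $\hat A$ are independent. Let $c\in\mathcal I_{ji}$. Jensen's formula, $\mathbb E_\theta\log|e^{\mathrm i\theta}z+z'|\ge\log|z|$, removes all axes other than $i$. Lemma 6(i) then removes all units other than $j$. So (6) holds with $v'$ equal to $(p+1)^{-C_0}\psi(x_i^{(c)})$ on edge $(j,i)$ and zero elsewhere. For unassigned rows take $v'=0$. Replacing the rows one at a time leaves the stated block-diagonal Gramian. □

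Join each sample $c$ to the first-layer coefficients $(j,i,b)$ with $b$ active at $x_i^{(c)}$. Let $\nu$ be the size of a maximum matching in this bipartite graph. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $AA^\top$. Every nonzero minor of $A$ contains a matching, so $\sigma_k=0$ for $k>\nu$.

**Lemma 9 (Matchings control the spectrum).** *For fixed $\epsilon\in(0,1)$,*

$$\mathbb E\sum_{k\le\nu}\log(\epsilon+\sigma_k)\ge-CN-o(G),\qquad\mathbb E\,\#\{k\le\nu:\sigma_k\le\epsilon\}\le\frac{CN}{\log(1/\epsilon)}+o(G).\tag{7}$$

*In particular, $\mathbb E(\nu-\operatorname{rank}A)=o(G)$.*

*Proof.* Choose a maximum matching that depends only on the cells of the samples. Let $\mathcal I_{ji}$ consist of the samples matched into edge $(j,i)$.

Given the cells, the rows of $\Psi_{ji}$ are independent. A linear functional of one row is a polynomial $P$ of degree at most $p$ in a uniform variable on $[0,1]$. Factoring $P$ into linear factors gives $\int_0^1\log|P|\ge\log\max_{[0,1]}|P|-C$. By equivalence of norms, $\max|P|$ is at least $1/C$ times the modulus of any active B-spline coefficient of $P$. So (6) holds with $v'=e_b/C$, where $b$ is the matched atom.

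These replacement rows are orthogonal. Lemma 8 therefore gives

$$\mathbb E\log\det(I+\tau AA^\top)\ge\mathbb E\nu\cdot\log(\tau/C)-o(G).$$

Taking $\tau=1/\epsilon$ proves the first bound.

Since $\sum_k\log(1+\sigma_k)\le\operatorname{tr}AA^\top\le CN$, we obtain $\mathbb E\sum_{k\le\nu}\log\frac{1+\sigma_k}{\epsilon+\sigma_k}\le CN+o(G)$. All terms are nonnegative, and those with $\sigma_k\le\epsilon$ are at least $\frac12\log(1/\epsilon)$. This proves the second bound. Letting $\epsilon\to0$ gives the rank statement. □

**Lemma 10 (Matching number).** *Let $\Lambda(q)=1-dq+(d-1)q^{d/(d-1)}$. If $N/G\to\mu$, then in $L^1$,*

$$\nu/G\to\min_{0\le q\le1}\{dT(\mu q)+\mu\Lambda(q)\}.$$

*Proof.* One sample changes $\nu$ by at most one. So $\operatorname{Var}\nu=O(G)$ by the Efron–Stein inequality, and we may take the number of samples to be Poisson$(\mu G)$. On each axis, add Poisson$(yG)$ *auxiliary* samples. Each lies in a uniform cell and is joined only to the active coefficients of that cell. Let $F(\mu,y)=\mathbb E\nu/G$. This function is smooth, and $d$-Lipschitz in $y$.

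**A single axis.** Let $\mu=0$. Process the cells from left to right, and give each sample its leftmost free active coefficient, if there is one. This rule is optimal. If a maximum matching agrees with it on the earlier samples, move the next sample to its greedy position. Its old position, if any, is admissible for the later sample that it displaces.

The number of active coefficients already occupied on entering cell $n$ follows the recursion of Definition 2. In the end, $\min\{Q_n+Y_n,m\}$ coefficients of atom $n-p$ are occupied. The chain is finite and irreducible, so $F(0,y)\to dT(y)$. By the Lipschitz bound, the convergence is locally uniform.

**Derivatives.** Call a cell *full* if every maximum matching covers all of its active coefficients. A new sample increases $\nu$ exactly when one of its cells is not full. Full cells stay full when samples are added, because $\nu$ is a submodular function of the sample set (the rank function of a transversal matroid).

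Let $\beta_i$ be the fraction of full cells on axis $i$, and let $\beta(\mu,y)=\mathbb E\beta_i$. Then $\beta$ is smooth and nondecreasing in $y$, and

$$\partial_yF=d(1-\beta),\qquad\partial_\mu F=1-\beta^d+\mathcal E,\qquad\mathcal E=\beta^d-\mathbb E\prod_i\beta_i .$$

**Concentration.** Add Poisson$(\delta G)$ further auxiliary samples on axis $i$, with $\delta\le1$. Let $Z$ be their number minus the increase in $\nu$. Let $Z_0\le Z$ count those that land in initially full cells. Then

$$\mathbb E(Z-Z_0)\le\delta G\,[\beta(\mu,y+\delta)-\beta(\mu,y)],\qquad\mathbb E|Z_0-\delta G\beta_i|\le\sqrt{\delta G},\qquad\operatorname{Var}Z=O(G).$$

The last bound is the Poisson form of Efron–Stein. The triangle inequality now gives

$$\mathbb E|\beta_i-\beta|\le2[\beta(\mu,y+\delta)-\beta(\mu,y)]+O(\delta^{-1}G^{-1/2}).$$

The bracket integrates over $y$ to at most $\delta$. With $\delta=G^{-1/4}$, we get $\int|\mathcal E|\,dy=O(G^{-1/4})$ on bounded intervals, uniformly for bounded $\mu$.

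**Interpolation.** Consider a path $y(s)$, $0\le s\le\mu$, with $y(\mu)=y_0\ge0$ and $y'(s)=-q(s)\in[-1,0]$. Along it,

$$\frac{d}{ds}F(s,y(s))=1-\beta^d-dq(1-\beta)+\mathcal E\le\Lambda(q)+\mathcal E,$$

with equality when $q=\beta^{d-1}$. A constant $q$ gives

$$F(\mu,y_0)\le F(0,y_0+\mu q)+\mu\Lambda(q)+\int_0^\mu|\mathcal E|\,ds .$$

Next, solve $y'=-\beta(s,y)^{d-1}$, and let $\bar q$ be the average of $q(s)$. Convexity of $\Lambda$ gives

$$F(\mu,y_0)\ge F(0,y_0+\mu\bar q)+\mu\Lambda(\bar q)-\int_0^\mu|\mathcal E|\,ds .$$

For the first family of paths, $\partial y(s)/\partial y_0=1$. For the second, $\partial y(s)/\partial y_0=\exp\int_s^\mu\partial_y(\beta^{d-1})\ge1$. In both cases the error integral, averaged over $y_0\in[0,\epsilon]$, is therefore $O(\epsilon^{-1}G^{-1/4})$. Let $G\to\infty$ and then $\epsilon\to0$. □

**Lemma 11 (No short dependencies).** *Let $N\le2mdG$. With high probability, every nonzero $y$ with $A^\top y=0$ has at least $G/C$ nonzero entries.*

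*Proof.* Almost surely, the input coordinates are distinct and every $g_1(x^{(c)})$ is nonzero, by Lemma 6(i). Let $y$ have support of size $s$. On each axis, $\sum_cy_cg_1(x^{(c)})\psi(x_i^{(c)})=0$. This relation holds separately on each component of the closeness graph on the support.

By (3), the vectors $\psi(z)$ at two distinct points are linearly independent. Each component thus has at least three samples, and the graph has a spanning forest with at least $2s/3$ edges.

A rooted forest is specified by its non-root vertices and their parents. So for a given support with $Cs\le G$, such a forest exists with probability at most $2^s(Cs/G)^{2s/3}$. Using two independent axes, the probability of a dependency of size $s$ is at most

$$\binom Ns4^s\Big(\frac{Cs}G\Big)^{4s/3}\le\big(C'(s/G)^{1/3}\big)^s .$$

For a large constant $C''$, the sum over $1\le s\le G/C''$ is $o(1)$. □

## B PROOFS FOR THEOREMS 3, 4, 5

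### B.1 Proof of Theorem 3

*Proof.* **Limiting fit.** We have $\bar\alpha(\infty)=\operatorname{rank}K/N$. By (1) and Lemma 9, $\mathbb E|\operatorname{rank}K-\nu|=o(G)$. Lemma 10 with $\mu=md\lambda$ gives the limit in (c).

**Threshold.** The queue overflows with positive probability, and it idles with positive probability. Thus $T(y)<\min\{y,m\}$ for $y>0$. Both $T$ and $\Lambda|_{[1,\infty)}$ are nondecreasing, so the minimum in Lemma 10 may be taken over all $q\ge0$. Substitute $y=\mu q$. Then $\alpha^*<1$ exactly when

$$(d-1)\,y^{d/(d-1)}\mu^{-1/(d-1)}<d\,(y-T(y))\quad\text{for some }y>0 .$$

This condition is $\lambda>\gamma$, which completes (c).

Taking $y=md$ in (2) and using $T<m$ gives $\gamma<1$. Also $T(y)\ge1-e^{-y}$, so $y-T(y)\le\min\{y,y^2/2\}$. Since $d\ge2$, this gives $\gamma>0$.

**Below capacity.** Let $\chi_n$ be the probability that row $n$ of $A$ lies in the span of the earlier rows. By exchangeability, $\chi_n$ is nondecreasing. For $N'=\lfloor\gamma mdG\rfloor$, Lemmas 9 and 10 give

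$$\sum_{n\le N'}\chi_n=N'-\mathbb E\operatorname{rank}A_{N'}=o(G),$$

where $A_n$ denotes the matrix for $n$ samples. Hence $\chi_N\to0$ when $\lambda<\gamma$.

On the other hand, $N\chi_N$ is the expected number of rows that lie in the span of the others. By Lemma 11, it is at least $(G/C)\,(\mathbb P(\operatorname{rank}A<N)-o(1))$. So $AA^\top$, and hence $K$, is invertible with high probability. This proves (a).

**Above capacity.** By (c), the first $\min\{N,2mdG\}$ rows of $J$ are dependent with high probability. Such a dependency $y$ satisfies $A^\top y=0$, so it has at least $G/C$ nonzero entries. Whenever $y_c\ne0$, we have $e_c\notin\operatorname{range}K$, and so $\alpha_c(\infty)<1$. This proves (b).

**Finite time.** By (1) and Weyl's monotonicity,

$$N[\bar\alpha(\infty)-\bar\alpha(\tau)]\le\sum_{k\le\nu}e^{-\tau\sigma_k}+O(\sqrt G).$$

Split the sum at $\sigma_k=\tau^{-1/2}$ and use (7). This proves (d). □

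### B.2 Proof of Theorem 4

*Proof.* Take $c=1$, and write $\eta=\gamma-\lambda$ and $a_k=a(x^{(k)})$. For $0\le\epsilon\le1$ define

$$\delta_n(\epsilon)=\min_{y_1=1}\big\{\|A_n^\top y\|^2+\epsilon\|y\|^2\big\}=\epsilon+a_1^\top P_n(\epsilon)a_1,\qquad P_n(\epsilon)=\epsilon\Big(\epsilon I+\sum_{k=2}^na_ka_k^\top\Big)^{-1}.$$

Here $P_n(0)$ is the projection orthogonal to $a_2,\dots,a_n$. For $\epsilon>0$, we have $1/\delta_n(\epsilon)=[(A_nA_n^\top+\epsilon I)^{-1}]_{11}$. The quantity $\delta_n(\epsilon)$ decreases in $n$, increases in $\epsilon$, and is bounded by a constant $C_1\ge2$.

**Continuity in the load and in $\epsilon$.** Given the weights, $a_1$ is independent of the matrices $P_n$, and $\mathbb E[a_1a_1^\top]\preceq(C/G)I$. For $n'\ge n$, the matrix $P_n(0)-P_{n'}(0)$ is a projection of rank at most $n'-n$. Therefore

$$\mathbb E[\delta_n(0)-\delta_{n'}(0)]\le C(n'-n)/G.\tag{8}$$

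Similarly, $P_N(\epsilon)-P_N(0)\succeq0$ has trace $\sum\epsilon/(\epsilon+\sigma)$, summed over the positive eigenvalues $\sigma$ for samples $2,\dots,N$. Splitting at $\sigma=\sqrt\epsilon$ and using (7) gives

$$\lim_{\epsilon\to0}\ \limsup_{G\to\infty}\ \mathbb E[\delta_N(\epsilon)-\delta_N(0)]=0.\tag{9}$$

**Upper bound.** Let $N'=\lfloor\gamma mdG\rfloor$. By Schur complements and exchangeability,

$$\sum_{n\le N'}\mathbb E\log\delta_n(\epsilon)=\mathbb E\log\det(A_{N'}A_{N'}^\top+\epsilon I)\ge-CG-o(G).$$

The inequality uses (7) and $\mathbb E(N'-\nu)=o(G)$. The terms $\mathbb E\log(C_1/\delta_n(\epsilon))$ are nonnegative and nondecreasing in $n$. Hence $\limsup_G\mathbb E\log(C_1/\delta_N(\epsilon))\le C/\eta$ for every $\epsilon\in(0,1)$. Markov's inequality and (9) give

$$\limsup_G\mathbb P(\delta_N(0)\le1/z)\le\frac C{\eta\log z}\qquad(z>1).$$

When $K$ is invertible, the parameter response at any time has squared norm

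$$[K^{-1}(I-e^{-\tau K})^2]_{11}\le[K^{-1}]_{11}\le1/\delta_N(0).$$

Lemma 7 then gives $G\sup_\tau M_1(\tau)\le C/\delta_N(0)$. After enlarging $C$, this proves (b).

**From parameter norm to footprint.** Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $1/(CG)$. Let $E\subset\mathbb R^N$ be the orthogonal complement of $JU+\operatorname{range}R$. By Lemma 7, $\mathbb E\operatorname{codim}E=O(\sqrt G)$.

Suppose $K$ is invertible, and let $\vartheta=J^\top K^{-1}e_1$. Let $\vartheta'$ be its component orthogonal to $U$. Then $G\,V_1(\infty)=G\,\vartheta^\top\Sigma\vartheta\ge\|\vartheta'\|^2/C$. For $y\in E$,

$$|y_1|=|\langle y,J\vartheta\rangle|=|\langle y,J\vartheta'\rangle|\le\|A^\top y\|\,\|\vartheta'\| .$$

Fix $\epsilon\in(0,1]$. Put $H=AA^\top+\epsilon I$, and let $\Pi$ be the orthogonal projection onto $H^{1/2}E$. Then

$$\|\vartheta'\|^2\ge\sup_{0\ne y\in E}\frac{y_1^2}{y^\top Hy}=[H^{-1}]_{11}-[H^{-1/2}(I-\Pi)H^{-1/2}]_{11}.$$

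The last matrix is positive semidefinite, with trace at most $\epsilon^{-1}\operatorname{codim}E$. By exchangeability, its first diagonal entry has expectation $O(G^{-1/2})$. Hence, with $C$ independent of $\epsilon$,

$$G\,V_1(\infty)\ge\frac1{C\,\delta_N(\epsilon)}-o_P(1).\tag{10}$$

Taking $\epsilon=1$ proves (a).

**Divergence.** Let $N''=\lfloor(\gamma+\eta)mdG\rfloor$. By the proof of Theorem 3(b), with high probability at least $G/C$ rows of $A_{N''}$ lie in the span of the others. Exchangeability gives $\liminf_G\mathbb P(\delta_{N''}(0)=0)\ge3\rho$, for some $\rho>0$ independent of $\eta$.

By (8) and Markov's inequality, $\delta_N(0)-\delta_{N''}(0)\le C\eta/\rho$ except with probability $\rho$. By (9), we can fix $\epsilon$ so that $\delta_N(\epsilon)-\delta_N(0)\le\eta$ except with probability $\rho+o(1)$. So $\delta_N(\epsilon)\le C\eta$ with probability at least $\rho-o(1)$. Now (10) proves (c). □

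### B.3 Proof of Theorem 5

We use the following theorem of Kahane (1957); see also Olevskii & Ulanovskii (2016). Let $\{z_c\}\subset\mathbb R$ be uniformly separated, and suppose that

$$\lim_{\ell\to\infty}\ \sup_t\ \ell^{-1}\#\{c:z_c\in[t,t+\ell]\}<u .$$

Then there is a constant $D$ such that, for all finitely supported complex $y$,

$$D^{-1}\|y\|\le\Big\|\sum_cy_ce^{\mathrm iz_c\omega}\Big\|_{L^2(-\pi u,\pi u)}\le D\|y\|.\tag{11}$$

*Proof.* In this proof, $o(1)$ refers to $G\to\infty$ followed by $p\to\infty$. Let $S(u)=2\log\frac{\pi u/2}{\sin(\pi u/2)}$, which increases strictly from $S(0)=0$ on $[0,1]$. For $0<s<S(1)$ put

$$\mathcal N_p(s)=\frac{\mathbb E\,\#\{k:\sigma_k>e^{-ps}\}}{mdG},\qquad\mathcal N(s)=\min\{\lambda,S^{-1}(s)\}.$$

We show that $\mathcal N_p(s)=\mathcal N(s)+o(1)$.

**Fourier representation.** Poisson summation gives

$$Z(z,\omega):=\sum_bB(z-b)e^{\mathrm ib\omega}=\sum_{k\in\mathbb Z}\hat B(\omega+2\pi k)e^{\mathrm i(\omega+2\pi k)z},\qquad|\hat B(\omega)|=\Big|\frac{\sin(\omega/2)}{\omega/2}\Big|^{p+1}.$$

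Thus $|\hat B(\pi u)|^2=e^{-(p+1)S(u)}$. For $u\le1$,

$$\sum_{k\ne0}\ \sup_{|\omega|\le\pi u}\Big|\frac{\hat B(\omega+2\pi k)}{\hat B(\omega)}\Big|\le2\sum_{k\ge1}\Big(\frac u{2k-1}\Big)^{p+1}\le3u^{p+1}.\tag{12}$$

**Upper count.** On each first-layer edge, pass to the discrete Fourier basis of $\mathbb C^{G+p}$, with frequencies in $(-\pi,\pi]$. The entries of $A$ become $g_j(x^{(c)})Z(Gx_i^{(c)},\omega)/\sqrt{G+p}$.

At most $md(u(G+p)+1)$ columns have $|\omega|\le\pi u$. By (12), $|Z|\le4|\hat B|$ on $[-\pi,\pi]$. So the other columns have total squared norm at most $16dC_0^2Ne^{-pS(u)}$. Hence $\mathcal N_p(s)\le u+o(1)$ whenever $S(u)>s$. There are only $N$ eigenvalues in all, so

$$\mathcal N_p(s)\le\mathcal N(s)+o(1).\tag{13}$$

**Lower count on one edge.** Let $\Psi$ have rows $\psi(z_c/G)$ for $\lfloor N/md\rfloor$ independent uniform points $z_c\in[0,G]$. Fix $0<v'<v<u<\mathcal N(s)$, and divide the line into blocks of length $\ell$. Call a set *admissible* if each block holds at most $v\ell$ of its points, and these are at distance at least $\delta$ from each other and from the ends of the block.

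The points in a block converge to a Poisson process of rate $\lambda>v$. Choose $\ell$ large and then $\delta$ small. For large $G$, the sample then contains an admissible subset of expected size at least $v'G$.

Inequality (11) holds with a single constant $D$ for all finite admissible sets. Otherwise, translate a sequence of counterexamples by multiples of $\ell$ into disjoint blocks. Their union is admissible and contradicts Kahane's theorem. This constant does not depend on $p$.

For $y$ supported on an admissible subset, Parseval's identity, (11) and (12) give, for large $p$,

$$\|\Psi^\top y\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_cy_cZ(z_c,\omega)\Big|^2d\omega\ge\frac{e^{-(p+1)S(u)}}{2\pi}\big(D^{-1}-3Du^{p+1}\big)^2\|y\|^2 .$$

Here the $k$th aliasing term is bounded by applying (11) to $(y_ce^{2\pi\mathrm ikz_c})_c$. We have $u<1$ and $S(u)<s$. By interlacing, for large $p$ the matrix $(p+1)^{-2C_0}\Psi\Psi^\top$ has in expectation at least $v'G$ eigenvalues above $e^{-ps}$. Letting $v'\uparrow\mathcal N(s)$, this expected count is at least $(\mathcal N(s)-o(1))G$.

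**Transfer to the network.** For every $\sigma\ge0$,

$$0\le\log(1+e^{ps}\sigma)-p\int_0^s\mathbf 1\{\sigma>e^{-ps'}\}\,ds'\le\log2+\sigma .$$

Apply Lemma 8 with $\tau=e^{ps}$ and $md$ fixed disjoint groups of $\lfloor N/md\rfloor$ samples. Divide by $p\,mdG$, and use $\operatorname{tr}AA^\top\le dC_0^2N$. The one-edge count and Fatou's lemma give

$$\int_0^s\mathcal N_p\ge\int_0^s\mathcal N-o(1).$$

Together with (13), this yields $\int_0^s|\mathcal N_p-\mathcal N|=o(1)$ for every $s<S(1)$. Each $\mathcal N_p$ is monotone and $\mathcal N$ is continuous, so the convergence is pointwise.

**Corruption fit.** By (1), the eigenvalue counts of $K$ and $AA^\top$ differ by $O(\sqrt G)$. Take $u$ as in the theorem and $s=S(u)$, so that $\tau_p(u)=e^{ps}$. For fixed small $\epsilon>0$, uniformly in $\sigma\ge0$,

$$\mathbf 1\{\sigma>e^{-p(s-\epsilon)}\}-o(1)\le1-e^{-\tau_p(u)\sigma}\le\mathbf 1\{\sigma>e^{-p(s+\epsilon)}\}+o(1).$$

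Average over the eigenvalues of $K$ and let $\epsilon\to0$. This gives

$$\mathbb E\bar\alpha(\tau_p(u))=\mathcal N(s)/\lambda+o(1)=\min\{1,u/\lambda\}+o(1).\qquad\square$$
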